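# On Fractional Cut Covers Beyond Hyperplane Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional cut cover number of a graph lies between a semidefinite lower bound and an upper bound given by hyperplane rounding. This paper describes a rounding scheme that can avoid the loss between the two. Consider a correlation matrix of bounded condition number whose powers, up to a sufficiently large order, are entrywise close to scalar matrices. We prove that it is exactly the correlation matrix of a random cut once the harmonic mean of its eigenvalues exceeds $1-2/\pi$ by a fixed amount. This constant is best possible.

The scheme determines the cubical chromatic number of $G(n,p)$ asymptotically at both ends of the density range. For fixed $c>0$, this number is $(2+o(1))\sqrt{n/(1-p)}$ when $n^{c-1}\le 1-p\le n^{-c}$, and the semidefinite bound is then asymptotically exact. It is $(1+o(1))\sqrt{np}/(2P_*)$ when $n^{c-1}\le p=o(1)$, where $P_*$ is Parisi's constant. The latter value uses a recent theorem of Lopatto, without which the constant is determined within $0.06\%$.

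**Keywords:** fractional cut cover, cut polytope, semidefinite programming, randomized rounding, random graphs

## 1 Introduction

Let $G$ be a simple graph on $\{1,\dots,n\}$ with edge set $E\neq\emptyset$. A *fractional cut cover* gives non-negative weights to the cuts of $G$ so that every edge receives total weight at least $1$. The least possible sum of the weights is denoted by $Z^*_{FC}(G)$.

A cut is encoded by a vector $x\in\{\pm1\}^n$. Let $\mathcal K_n$ be the convex hull of the matrices $xx^T$. It is contained in the set $\mathcal E_n$ of *correlation matrices*, that is, positive semidefinite matrices with unit diagonal. Normalizing a cover to a probability distribution leads to the program

$$(P)\qquad \zeta(G)=\max\{\zeta:\ C\in\mathcal K_n,\ C_{ij}\le-\zeta\ \text{ for all } ij\in E\},$$

with $Z^*_{FC}=2/(1+\zeta)$. Let $\zeta_v(G)$ be the value of $(P)$ with $\mathcal E_n$ in place of $\mathcal K_n$. The *cubical* and *vector chromatic numbers* are

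$$\chi_q=\frac{2}{2-Z^*_{FC}}=1+\frac1\zeta,\qquad \chi_v=1+\frac1{\zeta_v}.$$

Hyperplane rounding shows that $\chi_v\le\chi_q\le\frac\pi2\chi_v$. The experiments of Neto and Ben-Ameur [19] suggest that the upper bound is far from the truth on dense random graphs. On one sample of $G(25,0.75)$, the two bounds on $Z^*_{FC}$ are $1.76$ and $1.85$, while their cutting-plane method returns $1.78$. They also ask what can be achieved by changing the distribution of the random variables used in the rounding.

We use variables that are nearly uncorrelated but dependent. On a large deterministic class of matrices, the rounding then loses nothing. Write $|M|_\infty$ for the largest absolute value of an entry of $M$.

**Theorem 1.** *For all $K>1$ and $\kappa<\frac{\pi}{\pi-2}$, there are an integer $k$ and a number $\delta>0$ with the following property. Let $n$ be arbitrary and let $C\in\mathcal E_n$ have its eigenvalues in $[1/K,K]$. If*
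$$\operatorname{tr}C^{-1}\le\kappa n\qquad\text{and}\qquad \Big|C^j-\frac{\operatorname{tr}C^j}{n}I\Big|_\infty\le\delta\quad(1\le j\le k),$$
*then $C\in\mathcal K_n$. For every $\kappa>\frac{\pi}{\pi-2}$, this statement fails for some $K$.*

Thus it suffices that the *harmonic mean* of the eigenvalues exceeds $1-2/\pi$. Hyperplane rounding needs the same bound on the *least* eigenvalue (Remark 1).

For random graphs, only the order of magnitude of $\chi_q$ was known. Let $P_*\approx0.76317$ be Parisi's constant. It is the limit of $\frac1{2n}\max_{x\in\{\pm1\}^n}x^TWx$ for a symmetric matrix $W$ with independent $N(0,1/n)$ entries.

**Theorem 2.** *Fix $c>0$ and let $G=G(n,p)$. The following hold asymptotically almost surely (a.a.s.).*

*(i) If $n^{c-1}\le p=o(1)$, then*
$$\chi_q=(1+o(1))\frac{\sqrt{np}}{2P_*},\qquad \chi_v=(1+o(1))\frac{\sqrt{np}}{2}.$$

*(ii) If $n^{c-1}\le1-p\le n^{-c}$, then $\chi_q$ and $\chi_v$ are both equal to*
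$$(2+o(1))\sqrt{\frac n{1-p}}.$$

Hence $\chi_q/\chi_v$ tends to $1/P_*\approx1.31$ in the first range and to $1$ in the second. The upper bound on $\chi_q$ in (i) uses Lopatto's theorem [15], which is a recent preprint. Without it, our proof gives that bound with $0.76276$ in place of $P_*$. No other result below depends on [15].

**Contents of the paper.** Earlier results are reviewed in Section 2. The rounding scheme is introduced and analyzed in Section 3. Theorems 1 and 2 are proved in Sections 4 and 5, and Section 6 lists open questions.

## 2 Related work and a preliminary lemma

The following bounds come from the rounding of Goemans and Williamson [10]. A weighted version appears in [1].

**Proposition 1.** [19, 22] *Every graph satisfies $\frac2\pi\arcsin\zeta_v\le\zeta\le\zeta_v$.*

The factor $2/\pi$ cannot be improved in general [13]. Using Coja-Oghlan's estimates for $\chi_v$, Šámal [22] deduced that $\chi_q(G(n,p))=\Theta(\sqrt{np})$, a formula that requires $p$ to stay away from $1$. The sharp constant for the Lovász number of $G(n,1/2)$ was found recently [20].

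Parisi's constant governs the maximum cut of a random graph [5]. Montanari [17] approaches it by an incremental message passing algorithm, under a hypothesis since proved in [15]. A local version for locally treelike regular graphs of large fixed degree is given in [7]. For graphs of polynomial degree, the existing guarantees concern the number of edges in one cut, whereas $(P)$ requires a bound for every edge.

Our scheme takes its martingale structure from [17]. The martingale used for Theorem 1 is the Krivine diffusion of Eldan and Naor [8]. Tree expansions of message passing iterations appear in [12], and for delocalized matrices in [6, 24]. Those papers compute empirical averages. Here the whole covariance matrix is computed in operator norm, which is what yields membership in $\mathcal K_n$.

The preprint [25] reports that nearly all of $\mathcal E_n$, by volume, lies in $\mathcal K_n$. Theorem 1 is instead a criterion for an individual matrix. The number $\pi/(\pi-2)$ also occurs in a heuristic stability criterion for one-bit noise shaping [21].

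**Conventions.** Matrices depend on a suppressed index tending to infinity. Their order $n$ may depend on this index in any way. We write $\|M\|$ for the operator norm, $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product of matrices or tensors, and $J$ for the all-ones matrix. A matrix is $o(1)$ if its norm tends to $0$. We call $M$

- *diffuse* if $\|M\|=O(1)$ and $|M|_\infty=o(1)$;
- *flat* if $M-cI$ is diffuse for some constant $c$;
- *attainable* if its distance to $\mathcal K_n$ in operator norm tends to $0$.

Let $\tau$ be a probability measure on a compact interval $\Lambda$, and write $\tau(f)=\int f(\lambda)\,d\tau(\lambda)$. A symmetric matrix $W$ with spectrum in $\Lambda$ is *$\tau$-flat* if $f(W)-\tau(f)I$ is diffuse for every polynomial $f$. The same then holds for every continuous $f$ on $\Lambda$.

**Lemma 1.** *Let $0<\varepsilon<1$. If a symmetric matrix $M$ with unit diagonal is within $\varepsilon/2$ of $\mathcal K_n$, then $(1-\varepsilon)M+\varepsilon I\in\mathcal K_n$.*

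*Proof.* Write $(1-\varepsilon)M+\varepsilon I=(1-\varepsilon)M'+\varepsilon(I+\Delta)$, where $M'\in\mathcal K_n$, the diagonal of $\Delta$ is zero, and $\|\Delta\|\le1/2$. Let $S_{ij}=\sin(\pi\Delta_{ij}/2)$. Since $\|A\circ B\|\le\|A\|\|B\|$, we have $\|S\|\le\sinh(\pi/4)<1$. So $I+S\in\mathcal E_n$, and hyperplane rounding of this matrix gives $I+\Delta$. □

**Remark 1.** Hyperplane rounding produces $C$ only if the matrix $(\sin(\pi C_{ij}/2))$ is positive semidefinite. For flat $C$, this matrix is $I+\frac\pi2(C-I)+o(1)$. The least eigenvalue of $C$ must therefore be at least $1-2/\pi-o(1)$.

## 3 A randomized scheme with feedback

### 3.1 General framework

For a polynomial $p$ in independent standard Gaussian variables, its *Wick ordering* ${:}p{:}$ is obtained by replacing each power of a variable with the monic Hermite polynomial of the same degree.

Fix $T$ and let $\gamma=(\gamma_1,\dots,\gamma_T)$ be a standard Gaussian vector. The scheme has the following parameters.

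- Fixed polynomials $p_t(\gamma_1,\dots,\gamma_{t-1})$ for $2\le t\le T$. Every monomial of $p_t$ has odd degree at least $3$ and contains $\gamma_{t-1}$. Moreover, $P_t={:}p_t{:}$ satisfies $\mathbb E P_t^2=1$. We set $p_1=P_1=0$.
- Matrices $A_t,B_t$ of order $n$, with $A_1=0$. We require that $A_t$ is diffuse, that $A_tA_t^T$ is flat, and that $\Gamma_t-I$ is diffuse, where $\Gamma_t=A_tA_t^T+B_tB_t^T$.

Let $g^1,\dots,g^T$ be independent standard Gaussian vectors in $\mathbb R^n$. Applying functions coordinatewise, define

$$z^t=A_t\,p_t(z^1,\dots,z^{t-1})+B_tg^t,\qquad Y^t={:}z^t{:}\,,\tag{1}$$

where the Wick ordering is in the coordinates of the $g^s$. Node $i$ receives the vector $Y_i=(Y_i^1,\dots,Y_i^T)$. For a function $F$ on $\mathbb R^T$, let $F(Y)$ be the vector with entries $F(Y_i)$.

If $|F|\le1$, we obtain a cut by drawing signs $x_i$ independently, given $Y$, with means $F(Y_i)$. The matrices $\mathbb E\,xx^T$ and $\mathbb E\,F(Y)F(Y)^T$ then agree off the diagonal.

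**Proposition 2.** *Let $F$ be odd and smooth, with bounded first and second derivatives. Put $a_t=\mathbb E[F(\gamma)\gamma_t]$ and $b_t=\mathbb E[F(\gamma)P_t]$. Then*
$$\mathbb E\,F(Y)F(Y)^T=\mathbb E[F(\gamma)^2]\,I+\sum_t\Big(a_t^2(\Gamma_t-I)+a_tb_t(A_t+A_t^T)\Big)+o(1).$$

The terms $a_t^2(\Gamma_t-I)$ are those of ordinary Gaussian rounding. The gain comes from the terms $a_tb_t(A_t+A_t^T)$.

### 3.2 Networks of matrices

A *network* is a connected multigraph $N$, with loops allowed, together with two terminals $o,o'$, which may coincide. We require all degrees to be even in the graph $N^+$ obtained by adding an edge $oo'$. Each edge $e=uv$ of $N$ is oriented and carries a matrix $M_e$. The *value* of $N$ is the matrix

$$\operatorname{val}(N)_{ij}=\sum_{\ell}\prod_{e=uv}M_e(\ell(u),\ell(v)),$$

where $\ell$ runs over all maps from the vertices to $\{1,\dots,n\}$ with $\ell(o)=i$ and $\ell(o')=j$. A *2-cut* is a cut with two edges. Part (a) below is a case of a bound of Mingo and Speicher [16].

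**Lemma 2.**

*(a) We have $\|\operatorname{val}(N)\|\le\prod_e\|M_e\|$.*

*(b) If a given edge $e$ lies in no 2-cut of $N^+$, then its factor in (a) can be replaced by $|M_e|_\infty$.*

*(c) Let $W$ be $\tau$-flat and $M_e=f_e(W)+o(1)$ for polynomials $f_e$. Then $\operatorname{val}(N)=f(W)+o(1)$, where $f$ is a constant times the product of the $f_e$ over the bridges of $N$.*

*Proof.* We use induction on the number of edges. A network without edges has value $I$. All cuts of $N^+$ are even, so both sides of a 2-cut are connected.

Suppose that $N$ has a bridge $e$. It forms a 2-cut with the added edge, and $\operatorname{val}(N)=\operatorname{val}(N_1)M_e\operatorname{val}(N_2)$ for the networks on its two sides.

Suppose next that $N$ has no bridge but $N^+$ has a 2-cut $\{e,e'\}$. One side contains no terminal. It is a network $N_1$ whose terminals are the ends of $e$ and $e'$. Replace $e,N_1,e'$ by one edge carrying $M_e\operatorname{val}(N_1)M_{e'}$, transposing where the orientations require it. This gives a bridgeless network $N_2$ with the same value as $N$.

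In both cases, a 2-cut of $N_1^+$ or $N_2^+$ containing an original edge gives a 2-cut of $N^+$ containing that edge. The three claims follow by induction.

In the remaining case, $N^+$ is 4-edge-connected or has one vertex. Fix an edge $e$ of $N$. Every partition of the vertices into $r\ge2$ parts is crossed by at least $2r-2$ edges of $N-e$. By the theorem of Nash-Williams and Tutte [18], $N-e$ has edge-disjoint spanning trees $T_1,T_2$. For unit vectors $v,w$, the Cauchy–Schwarz inequality gives

$$|v^T\operatorname{val}(N)w|\le\prod_{f\notin T_1\cup T_2}|M_f|_\infty\,\Big(\sum_\ell v_{\ell(o)}^2\prod_{f\in T_1}M_f(\ell)^2\Big)^{1/2}\Big(\sum_\ell w_{\ell(o')}^2\prod_{f\in T_2}M_f(\ell)^2\Big)^{1/2}.$$

Here $\ell$ is unrestricted and $M_f(\ell)$ is the entry it selects. Summing from the leaves bounds the two square roots by $\prod_{T_1}\|M_f\|$ and $\prod_{T_2}\|M_f\|$. This proves (a) and (b). For (c), part (b) lets us replace each $M_e$ in turn by $\tau(f_e)I$. □

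In particular, an entrywise product of an odd number, at least three, of flat matrices is $cI+o(1)$, where $c$ is the product of their constants.

### 3.3 Proof of Proposition 2

**Step 1: polynomials.** Let $F,F'$ be monomials of odd degree, with coefficients $a_t,b_t$ and $a_t',b_t'$ defined as in the statement. We show that

$$\mathbb E\,F(Y)F'(Y)^T=\mathbb E[F(\gamma)F'(\gamma)]\,I+\sum_t\big(a_ta_t'(\Gamma_t-I)+a_tb_t'A_t+a_t'b_tA_t^T\big)+o(1).\tag{2}$$

By bilinearity, this gives the proposition's formula for all odd polynomials.

Expanding (1) writes $z_i^t$ as a fixed linear combination of sums indexed by rooted trees, which we call *branches of type $t$*. The root has label $i$ and the other labels are summed. There are two kinds of branch.

- A single edge carries $B_t$ and ends in a leaf, which stands for a coordinate of $g^t$.
- An edge carries $A_t$ and ends in an *inner vertex*. We call this edge the *stem* of that vertex. One further branch hangs from the vertex for each factor of some monomial of $p_t$.

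Hang one branch from $o$ for each factor of $F$, and one from $o'$ for each factor of $F'$. Wick's formula [11, Theorem 3.12] expresses the expectation as a sum over pairings of leaves of equal type, with no pair inside a single one of these branches. Merge each pair of leaf edges into a *link* carrying $B_tB_t^T$. The result is a network; it is connected because an odd number of leaves lie below $o$. Inner vertices have degree at least $4$.

Call two inner vertices *twins* if all their edges, apart from their own stems, are links between them. Suppose the two stems have types $s$ and $t$. Replace the twins and their stems by a new link, with end types $s,t$, carrying $A_sSA_t^T$. Here $S$ is the entrywise product of the links between the twins. The value of the network is unchanged.

By induction, a link is flat if its end types agree and is $o(1)$ otherwise. Indeed, if $s=t$, then $S=cI+o(1)$ and $A_tA_t^T$ is flat. If $s>t$, then one twin has a branch of type $s-1$ and the other has none, so $S=o(1)$.

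Continue until no twins remain. The order of the replacements does not matter. No inner vertex has a loop, by the restriction on the pairing.

*Claim.* Unless its value is $o(1)$, the reduced network has at most one inner vertex, and the stem of that vertex is a bridge separating $o$ from $o'$.

By Lemma 2(b), we may assume that every stem lies in a 2-cut of $N^+$. Suppose some set $U$ of inner vertices defines a 2-cut, and choose $U$ minimal. Assume a stem lies inside $U$. Take a 2-cut containing it, and let $R$ be the side avoiding $o$. By submodularity of cut size, $U\cap R$ defines a 2-cut, contradicting minimality.

Thus the stem of every vertex of $U$ leaves $U$, and $|U|\le2$. A single inner vertex has at least four outgoing edges, while two vertices would be twins. So no such $U$ exists.

Every stem is therefore a bridge separating $o$ from $o'$. Two such bridges would enclose a set $U$ as above. This proves the claim.

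We now add up the contributions. Let $L_t$ be the total matrix, with coefficients, of all pairs of type $t$ branches and all pairings that reduce them to one link. Inductively, entrywise products of three or more of the earlier $L_s$, in odd number, are $I+o(1)$. Wick's formula for $\mathbb EP_t^2$ then gives

$$L_t=B_tB_t^T+(\mathbb EP_t^2)A_tA_t^T+o(1)=\Gamma_t+o(1).$$

Reduced networks without inner vertices correspond to pairings of the factors of $FF'$. A pairing with exactly one link from $o$ to $o'$, of type $t$, contributes $\Gamma_t+o(1)$. There are $(\mathbb E\,\partial_tF)(\mathbb E\,\partial_tF')=a_ta_t'$ such pairings. Every other pairing of equal types contributes $I+o(1)$. The total is $\mathbb E[FF']I+\sum_ta_ta_t'(\Gamma_t-I)+o(1)$.

Finally, suppose there is one inner vertex, with a stem of type $t$ at $o$. The contribution is $A_t+o(1)$. The other factors of $F$ are paired among themselves, which gives the weight $\mathbb E\,\partial_tF=a_t$. The branches at the inner vertex are paired with factors of $F'$, whose remaining factors are paired among themselves. This gives the weight $\mathbb E[P_tF']=b_t'$. A stem at $o'$ is symmetric, and (2) follows.

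**Step 2: a variance bound.** Let $h$ be smooth, with first and second derivatives of polynomial growth. Let $\eta$ be the largest $L^4$ norm of such a derivative evaluated at some $Y_i$. We show that every unit vector $v$ satisfies

$$\operatorname{Var}\Big(\sum_iv_ih(Y_i)\Big)=O(\eta^2),\tag{3}$$

with a constant independent of $h$.

Fix $t$ and $k\ge1$. Let $D_i=\nabla^kY_i^t$ be the tensor of $k$-th derivatives with respect to $(g^1,\dots,g^T)$, viewed as a vector. We first check that

$$\max_i\sum_j\mathbb E\langle D_i,D_j\rangle^2=O(1),\qquad \Big\|\sum_i\mathbb E\,D_iD_i^T\Big\|=O(1).\tag{4}$$

Differentiation commutes with Wick ordering, so $D_i$ is a sum over branches with $k$ marked leaves. The first sum in (4) is thus a fixed combination of diagonal entries of network values. Each network consists of two branches at $o=o'$ and two at another vertex, and is connected because $k\ge1$. Lemma 2(a) applies.

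Let $M$ be the second matrix in (4). In the same way, $\operatorname{tr}M^m$ is a combination of traces of networks with $O(m)$ edges, and the absolute values of the coefficients sum to $e^{O(m)}$. Lemma 2(a) gives $\operatorname{tr}M^m\le ne^{O(m)}$. Since $M$ is positive semidefinite, letting $m\to\infty$ proves (4).

Put $V_k=\sum_iv_i\,\partial_th(Y_i)\nabla^kY_i^t$. The second bound in (4) and Cauchy–Schwarz give $\|\mathbb EV_k\|=O(\eta)$. Also,

$$\nabla V_k=V_{k+1}+\sum_s\sum_iv_i\,\partial_s\partial_th(Y_i)\,\nabla Y_i^s\otimes D_i.$$

By Hölder's inequality, the second moment of the term with index $s$ is at most

$$\eta^2\sum_{i,j}|v_iv_j|\;\|\langle\nabla Y_i^s,\nabla Y_j^s\rangle\|_{L^4}\;\|\langle D_i,D_j\rangle\|_{L^4}.$$

The $L^4$ and $L^2$ norms of Gaussian polynomials of bounded degree are comparable. By the first bound in (4) and Cauchy–Schwarz, the symmetric matrix in this sum has bounded row sums. The expression is therefore $O(\eta^2)$.

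The Gaussian Poincaré inequality now gives $\mathbb E\|V_k\|^2\le2\,\mathbb E\|V_{k+1}\|^2+O(\eta^2)$. Since $V_k=0$ once $k$ exceeds the degree of $Y^t$, we get $\mathbb E\|V_1\|^2=O(\eta^2)$. One more application of the Poincaré inequality proves (3).

**Step 3: approximation.** The diagonal of (2) shows that the even moments of $Y_i$ converge to those of $\gamma$, uniformly in $i$. The odd moments vanish, because $Y$ is an odd function of $g$. Hence expectations of continuous functions of polynomial growth converge as well.

Polynomials are dense in the Gaussian Sobolev space with two derivatives in $L^4$ [2, Chapter 5]. So we can write $F=Q+h$, where $Q$ is an odd polynomial and $h$ has norm at most $\varepsilon$ in that space. The vector $h(Y)$ has mean zero, and (3) gives $\limsup\|\mathbb E\,h(Y)h(Y)^T\|=O(\varepsilon^2)$. Apply Step 1 to $Q$ and let $\varepsilon\to0$. □

### 3.4 Choice of the parameters

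Let $\omega$ be a standard Brownian motion on $[0,1]$. A *control* is an adapted square-integrable process $u$, unchanged under $\omega\mapsto-\omega$, such that

$$\Big|\int_0^1u_s\,d\omega_s\Big|\le1\ \text{ almost surely},\qquad m_s:=\mathbb Eu_s>0.$$

We put $r_s=(\mathbb Eu_s^2)^{1/2}$. The basic example is the *sign control*, whose stochastic integral is $\operatorname{sign}(\omega_1)$:

$$u_s=\sqrt{\frac{2}{\pi(1-s)}}\;e^{-\omega_s^2/(2(1-s))},\qquad m_s^2=\frac2\pi,\qquad r_s^2=\frac2{\pi\sqrt{1-s^2}}.\tag{5}$$

**Proposition 3.** *Let $W$ be $\tau$-flat and let $u$ be a control. Let $(f_s)_{0\le s\le1}$ be a bounded measurable family of continuous functions on $\Lambda$ with*
$$\tau(f_s^2)=1,\qquad\tau(f_s)^2\ge1-m_s^2/r_s^2.$$
*Then $I+\int_0^1r_s^2\,(f_s(W)^2-I)\,ds$ is attainable.*

*Proof.* Let $\sigma_s=(r_s^2-m_s^2)^{1/2}$, and choose $k_s\in[-1,1]$ with $k_sr_s\tau(f_s)=\sigma_s$. Set

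$$\varphi_s=\frac{k_sr_sf_s-\sigma_s}{m_s},\qquad\psi_s=\frac{\sqrt{1-k_s^2}\;r_sf_s}{m_s}.$$

A direct computation gives

$$\tau(\varphi_s)=0,\qquad\tau(\varphi_s^2+\psi_s^2)=1,\tag{6}$$

$$r_s^2(f_s^2-1)=m_s^2(\varphi_s^2+\psi_s^2-1)+2m_s\sigma_s\varphi_s.\tag{7}$$

Replace $(\varphi_s,\psi_s)$ by $(0,1)$ where its norm is large. Then approximate it in measure by a bounded dyadic step function whose values satisfy (6). By dominated convergence, this changes the integral of the right side of (7) arbitrarily little, uniformly on $\Lambda$. It suffices to treat such a step function.

Let $T$ be a large power of $2$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_T$, and let $\gamma_t$ be $\sqrt T$ times the increment of $\omega$ on $I_t$. Define

$$F_0=\mathbb E\Big[\int_0^1u_s\,d\omega_s\,\Big|\,\gamma\Big],\qquad U_t=\mathbb E\Big[T\int_{I_t}u_s\,ds\,\Big|\,\gamma_1,\dots,\gamma_{t-1}\Big].$$

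Then $F_0$ is odd, $|F_0|\le1$, and $U_t$ is even. The process equal to $U_t$ on $I_t$ converges to $u$ in $L^2$, since these processes are the projections of $u$ onto increasing subspaces whose union is dense among adapted processes. Itô's isometry gives

$$\mathbb E[F_0\,Q\,\gamma_t]=T^{-1/2}\,\mathbb E[QU_t]\tag{8}$$

for every polynomial $Q$ in $\gamma_1,\dots,\gamma_{t-1}$.

For $t\le2$, take $A_t=0$ and $B_t=I$, with any admissible $p_2$. For $t\ge3$, take

$$A_t=\varphi_s(W),\qquad B_t=\psi_s(W)\quad(s\in I_t),\qquad P_t=Q_t(\gamma_1,\dots,\gamma_{t-2})\,\gamma_{t-1}.$$

Here $Q_t$ is an even polynomial of mean $0$ and variance $1$, chosen so that $\mathbb E[Q_tU_{t-1}]$ is within $1/T$ of the standard deviation of $U_{t-1}$. By (6), these parameters meet the requirements of Section 3.1. Convolving $F_0$ with a narrow Gaussian gives an odd $F$ with bounded derivatives, $|F|\le1$ and $\|F-F_0\|_{L^2}\le1/T$.

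By Proposition 2, the resulting cut satisfies

$$\mathbb E\,xx^T=I+\sum_t\big(a_t^2(\Gamma_t-I)+2a_tb_tA_t\big)+o(1).$$

By (8), the step functions with values $\sqrt Ta_t$ and $\sqrt Tb_t$ converge in $L^2[0,1]$ to $m_s$ and $\sigma_s$. As $T\to\infty$, the sum therefore tends to the integral of the right side of (7), evaluated at $W$, uniformly in the index. □

## 4 Rounding without loss

### 4.1 The sufficient condition

Put $\kappa_*=\pi/(\pi-2)$. Suppose the first part of Theorem 1 fails. Take counterexamples with $k\to\infty$ and $\delta\to0$, and pass to a subsequence whose spectral measures converge. We obtain a $\tau$-flat sequence $C\notin\mathcal K_n$ with $\Lambda\subset(0,\infty)$, $\tau(\lambda)=1$ and $\tau(1/\lambda)<\kappa_*$.

It suffices to show that every $\tau$-flat sequence with these three properties is attainable. Indeed, $(C-\varepsilon I)/(1-\varepsilon)$ is such a sequence for small $\varepsilon$, and Lemma 1 then gives $C\in\mathcal K_n$.

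For $w\ge0$, let $R_w(\lambda)=\lambda/(1+w\lambda)$. The quantity $\mu=\tau(R_w)$ decreases from $1$ to $0$, with derivative $-\tau(R_w^2)$. Using $\mu$ as the parameter, put

$$c_\mu=\frac{R_w^2}{\tau(R_w^2)},\qquad h(\mu)=1-\tau(\sqrt{c_\mu})^2=1-\frac{\mu^2}{\tau(R_w^2)}\in[0,1].$$

The functions $c_\mu$ are uniformly bounded, and

$$\int_0^1c_\mu\,d\mu=\int_0^\infty R_w^2\,dw=\lambda,\qquad\int_0^1\frac{h(\mu)}{\mu^2}\,d\mu=\Big[\frac1\mu-w\Big]_{w=0}^{\infty}=\tau(1/\lambda)-1.$$

Let $\mu$ be uniform on $(0,1]$. For $0<y\le1$ and $a=y/(y+\kappa_*-1)$, we get

$$\mathbb E(y-h)_+\ge\int_0^1(y-h)\min\Big(1,\frac{a^2}{\mu^2}\Big)d\mu\ge y(2a-a^2)-a^2(\kappa_*-1)=\frac{y^2}{y+\kappa_*-1}\ge\frac{y^2}{\kappa_*}.$$

Now take the sign control (5), and draw $s$ from the probability density $r_s^2$. Then $\xi=m_s^2/r_s^2=\sqrt{1-s^2}$ is the cosine of a uniform angle in $[0,\pi/2]$. Hence

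$$\mathbb E(y-\xi)_+=\frac2\pi\int_0^y\arcsin v\,dv\le\frac{y^2}{\kappa_*},$$

because the left side divided by $y^2$ is increasing and equals $1-2/\pi$ at $y=1$.

Both $h$ and $\xi$ lie in $[0,1]$, so $\mathbb E(y-h)_+\ge\mathbb E(y-\xi)_+$ for all real $y$. By Strassen's theorem [23, Theorem 4.A.5], this condition yields a coupling with $\mathbb E[h\mid\xi]\le\xi$. Since $\xi$ determines $s$, we can couple $\mu$ and $s$ so that $\mathbb E[h(\mu)\mid s]\le m_s^2/r_s^2$.

Set $f_s=\mathbb E[c_\mu\mid s]^{1/2}$. Then $\tau(f_s^2)=1$, and Minkowski's inequality gives

$$\tau(f_s)^2\ge\mathbb E\big[\tau(\sqrt{c_\mu})^2\mid s\big]\ge1-m_s^2/r_s^2.$$

Finally, $\int r_s^2f_s^2\,ds=\lambda$ and $\int r_s^2\,ds=1$. By Proposition 3, $C$ is attainable. □

### 4.2 Optimality of the constant

We adapt the classical example for Grothendieck's constant $\pi/2$. Let $\kappa>\kappa_*$ and fix $\theta$ with $2/\pi<\theta<1-1/\kappa$. Let $X$ be an $n\times\lfloor\alpha n\rfloor$ standard Gaussian matrix, and let $\Pi$ be the projection onto its column space.

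Concentration on the sphere shows that $\Pi-\alpha I$ is diffuse almost surely. By the Chevet–Gordon inequalities [4], a.a.s. the least singular value of $X$ is at least $(1-\sqrt\alpha-o(1))\sqrt n$, and

$$\max_{x\in\{\pm1\}^n}\|X^Tx\|\le(\sqrt{2/\pi}+\sqrt\alpha+o(1))\,n.$$

For small $\alpha$, it follows that $\langle M,\Pi\rangle\le\theta'n$ for all $M\in\mathcal K_n$, with a constant $\theta'<\theta$.

Let $C$ have unit diagonal and off-diagonal entries $\theta\Pi_{ij}/\alpha$. Then $C=(1-\theta)I+\theta\Pi/\alpha+o(1)$. For a fixed $K$ and any $k,\delta$, this matrix satisfies the hypotheses of Theorem 1 when $n$ is large. But $\langle C,\Pi\rangle\ge(\theta-o(1))n$, so $C\notin\mathcal K_n$. This completes the proof of Theorem 1. □

### 4.3 A deterministic family

Proposition 3 can also be applied directly. A *conference graph* is a strongly regular graph with parameters $(n,\frac{n-1}2,\frac{n-5}4,\frac{n-1}4)$. It has $\chi_v=\sqrt n$.

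**Corollary 1.** *Every conference graph of sufficiently large order $n$ satisfies $\chi_q\le1.075\sqrt n$.*

*Proof.* Let $A$ be the adjacency matrix and $W=(J-I-2A)/\sqrt n$. Since $W^2=I-J/n$ and $WJ=0$, the matrix $W$ is $\tau$-flat for the uniform measure on $\{\pm1\}$.

Use the sign control, with $\xi$ as above, and take $f_s=\sqrt{1+y_s\lambda}$. Here $y_s=1$ if $\xi\ge1/2$, and $y_s=2\sqrt{\xi(1-\xi)}$ otherwise. Then $\tau(f_s)^2\ge1-\xi$. So $I+\rho W$ is attainable for

$$\rho=\int_0^1r_s^2y_s\,ds=\frac23+\frac4\pi\int_0^{1/2}\sqrt{\frac v{1+v}}\,dv>0.9309.$$

Lemma 1 gives $\zeta\ge(\rho-o(1))/\sqrt n$. □

## 5 Random graphs

### 5.1 Polynomials of the adjacency matrix

Let $H$ be $G$ in case (i) of Theorem 2, and its complement in case (ii). Thus $H=G(n,q)$ with $q\to0$ and $d=nq\ge n^c$. Let $A$ be the adjacency matrix of $H$, and put

$$W=\frac{A-q(J-I)}{\sqrt{d(1-q)}}.$$

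Its off-diagonal entries have mean $0$ and variance $1/n$, and are bounded by $d^{-1/2}$.

Let $\tau$ be the semicircle law on $[-2,2]$. By [9, Theorem 2.8 and Lemma 4.3], the following hold except with probability smaller than any power of $1/n$:

$$\|W\|\le2+o(1),\qquad\big|(W-z)^{-1}-\tau((\lambda-z)^{-1})I\big|_\infty=o(1),$$

for each fixed $z$ with $|\operatorname{Re}z|\le3$ and $0<\operatorname{Im}z\le3$. These resolvents span a dense space of continuous functions. So $W$ is $\tau$-flat on $\Lambda=[-2-\eta,2+\eta]$, for every small $\eta>0$.

The limits below hold in probability. Results of the previous sections are applied along subsequences on which they hold almost surely.

**Lemma 3.** *For every polynomial $f$,*
$$f(W)=\tau(f)I+\tau(\lambda f)W+R+o(1),$$
*where $R$ is symmetric and vanishes on the diagonal and on the edges of $H$. If $q\le n^{-c}$, then also $|R|_\infty=o(d^{-1/2})$.*

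*Proof.* Let $N_k(i,j)$ be the sum, over all paths from $i$ to $j$ in the complete graph with $k$ edges and distinct vertices, of the product of the entries of $W$ along the path.

Möbius inversion over identifications of vertices writes $N_k$ as $W^k$ plus a combination of values of networks with $k$ edges and fewer than $k$ bridges. Lemma 2(a) gives $\|N_k\|=O(\|W\|^k)$, for any symmetric $W$. Lemma 2(c) and triangularity give $f(W)=\sum_kc_kN_k+o(1)$ for some constants $c_k$.

We have $\operatorname{tr}N_k=0$ for $k\ge1$. For $k\ge2$, the trace of $WN_k$ is a sum over cycles and has second moment $O(1)$. Taking normalized traces shows that $c_0=\tau(f)$ and $c_1=\tau(\lambda f)$. We set

$$R=\sum_{k\ge2}c_k(N_k-A\circ N_k).$$

Next, for fixed $k$ and $m$, we have

$$\mathbb E\,N_k(i,j)^{2m}=O\Big(\sum_{l=1}^mn^{-l}d^{-k(m-l)}\Big).\tag{9}$$

To see this, note that a nonzero term consists of $2m$ paths using each edge of their union at least twice. Let the union have $v$ vertices and $e\le km$ edges, and put $l=e-v+2$. The first path has $e=k$ and $l=1$. Each later path that adds edges increases $l$ by at least $1$ and $e$ by at most $k$. Hence $e\le kl$. The terms of a given shape contribute $O(n^{v-2}n^{-e}d^{e-km})$ in absolute value, which proves (9). The bound remains valid if prescribed entries of $W$ are set to zero.

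If $q\le n^{-c}$ and $k\ge2$, then (9) gives $\mathbb E(\sqrt d\,N_k(i,j))^{2m}=O(n^{-cm})$. A union bound with $m>2/c$ proves the estimate on $|R|_\infty$.

It remains to show that $A\circ N_k=o(1)$ for $k\ge2$. Since $qN_k=o(1)$, we may replace $A$ by $\tilde A=A-q(J-I)$. Let $S$ be a random set containing each pair of nodes independently with probability $1/2$. Let $\tilde A^S$ keep only the entries in $S$, and let $N_k^S$ use only paths avoiding $S$. Then

$$\tilde A\circ N_k=2^{k+1}\,\mathbb E_S[\tilde A^S\circ N_k^S].$$

Latała's theorem [14] bounds the expected norm of a symmetric matrix $X$ with independent centered entries by a constant times $\max_i(\sum_j\mathbb EX_{ij}^2)^{1/2}+(\sum_{i,j}\mathbb EX_{ij}^4)^{1/4}$. Apply it conditionally on $S$ and on the entries outside $S$. With (9) for $m=2$, this gives

$$\mathbb E\|\tilde A^S\circ N_k^S\|=O\big(\sqrt q\;\mathbb E\|N_k^S\|+(q+d^{1-k})^{1/4}\big).$$

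Setting the entries of $W$ in $S$ to zero is a conditional expectation. Jensen's inequality therefore gives $\mathbb E\|N_k^S\|=O(\mathbb E\|W\|^k)=O(1)$, and the bound tends to $0$. □

Take for $f$ the square of a polynomial, normalized by $\tau(f)=1$ and concentrated near $-2$. For values $b$ arbitrarily close to $2$, Lemma 3 then gives

$$I-bW+R\succeq-o(1)I.\tag{10}$$

### 5.2 Dense graphs

*Proof of Theorem 2(ii).* Fix $0<\rho<1/2$. Since

$$\tau\Big(\frac1{1+\rho\lambda}\Big)=\frac{2}{1+\sqrt{1-4\rho^2}}<2<\kappa_*,$$

Theorem 1 gives $I+\rho W\in\mathcal K_n$ a.a.s. On the edges of $G$, the entries of this matrix are at most $-\rho\sqrt{q/n}$. Hence $\zeta\ge(\frac12-o(1))\sqrt{q/n}$.

For the other direction, add $b\sqrt{(1-q)/d}\,(J-I)$ to the matrix in (10), and call the result $X$. Then $X\succeq-o(1)I$. Its entries are $1$ on the diagonal, $0$ on the edges of $H$, and uniformly $(b+o(1))/\sqrt d$ on the edges of $G$. If $C\in\mathcal E_n$ attains $\zeta_v$, then

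$$-o(n)\le\langle C,X\rangle\le n-(b-o(1))\frac{n^2\zeta_v}{\sqrt d}.$$

Letting $b\to2$ gives $\zeta\le\zeta_v\le(\frac12+o(1))\sqrt{q/n}$. □

### 5.3 Sparse graphs

*Proof of Theorem 2(i).* Suppose $C\in\mathcal E_n$ has entries at most $-y<0$ on all edges. Since $\langle C,J\rangle\ge0$,

$$2|E|\,y\le-\langle C,A\rangle\le-\sqrt{d(1-q)}\,\langle C,W\rangle+d.\tag{11}$$

We have $2|E|=(1+o(1))nd$ and $\|W\|\le2+o(1)$, so $\zeta_v\le(2+o(1))/\sqrt d$. Adding $o(1)I$ to the matrix in (10) and rescaling gives the matching lower bound.

Next, $\max_x(-x^TWx)=(2P_*+o(1))n$ in probability, by universality [3]. Indeed, replacing the entries of $W$ by Gaussian ones changes $\frac1{\beta n}\mathbb E\log\sum_xe^{-\beta x^TWx}$ by $O(\beta^2/\sqrt d)$. Moreover, the maximum has variance $O(n)$ by the Efron–Stein inequality. Applying (11) with $C\in\mathcal K_n$ gives

$$\zeta\le(2P_*+o(1))/\sqrt d.$$

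For the lower bound, fix a control and $0<\varepsilon<1$. Put $\rho_s=(1-\varepsilon)m_s/r_s$ and

$$f_s(\lambda)=\frac{\sqrt{1-\rho_s^2}}{1+\rho_s\lambda+\rho_s^2}.$$

These functions are uniformly bounded on $\Lambda$ if $\eta<\varepsilon^2$. In the orthonormal Chebyshev basis of $L^2(\tau)$, the coefficients of $f_s$ are $\sqrt{1-\rho_s^2}\,(-\rho_s)^k$. Hence

$$\tau(f_s^2)=1,\qquad\tau(f_s)^2=1-\rho_s^2,\qquad\tau(\lambda f_s^2)=-2\rho_s.$$

By Proposition 3, there is a continuous $f$ such that $f(W)$ is attainable, $\tau(f)=1$ and $\tau(\lambda f)=-2(1-\varepsilon)\int m_sr_s\,ds$.

Approximate $f$ within $\varepsilon/4$ by a polynomial with the same values of these two integrals, and apply Lemma 3. The matrix $I+\tau(\lambda f)W+R$ has unit diagonal and is a.a.s. within $\varepsilon/2$ of $\mathcal K_n$. It takes the same value on every edge. Using Lemma 1 and letting $\varepsilon\to0$, we obtain

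$$\zeta\ge\Big(2\int_0^1m_sr_s\,ds-o(1)\Big)\frac1{\sqrt d}.\tag{12}$$

For the sign control, the integral is $\frac2\pi\int_0^1(1-s^2)^{-1/4}ds\approx0.76276$.

To reach $P_*$, we use the control of Montanari [17, Section 3]. Let $\Phi$ solve the Parisi equation at inverse temperature $\beta$, and let $X_s$ be the associated diffusion started at $0$. Assume that the Parisi measure has support $[0,q_\beta]$. Montanari shows that the positive process $u_s=\beta\,\partial_{xx}\Phi(s,X_s)$, for $0\le s\le q_\beta$, satisfies

$$\mathbb Eu_s^2=1,\qquad\Big|\int_0^{q_\beta}u_s\,d\omega_s\Big|\le1,\qquad\liminf_{\beta\to\infty}\int_0^{q_\beta}\mathbb Eu_s\,ds\ge P_*.$$

Lopatto [15] proves the assumption on the support for every $\beta>1$. Since $\Phi$ is even in $x$, the process is unchanged under $\omega\mapsto-\omega$. Rescaling time to $[0,1]$ makes it a control and preserves $\int m_sr_s\,ds$. Now (12) completes the proof. □

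**Remark 2.** For any fixed accuracy, the cut distributions in Theorem 2 can be sampled in polynomial time with real arithmetic. The vectors in (1) consist of polynomials of bounded degree. The average of $xx^T$ over $n^3$ draws is a.a.s. within $o(1)$ of its mean, so it can serve as $M'$ in Lemma 1.

## 6 Conclusion

Feeding nonlinear terms back into a Gaussian rounding removes its entire loss on the matrices of Theorem 1. On random graphs in the ranges of Theorem 2, the scheme matches one of two known lower bounds on $Z^*_{FC}$. In the sparse range this is the ratio of $|E|$ to the maximum cut, and

$$Z^*_{FC}=2-\frac{4P_*+o(1)}{\sqrt{np}}.$$

In the dense range it is the semidefinite bound, and

$$Z^*_{FC}=2-(1+o(1))\sqrt{\frac{1-p}{n}}.$$

The constant for fixed $p$ is not determined here, nor is the constant when $1-p$ tends to $0$ more slowly than every negative power of $n$. Another open question is whether Theorem 1 remains true when the entrywise hypothesis is imposed only on $C$ and $C^{-1}$.

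## References

1. Benedetto Proença, N., de Carli Silva, M.K., Sato, C.M., Tunçel, L.: A primal-dual extension of the Goemans–Williamson algorithm for the weighted fractional cut-covering problem. arXiv:2311.15346.
2. Bogachev, V.I.: Gaussian Measures. American Mathematical Society, 1998.
3. Carmona, P., Hu, Y.: Universality in Sherrington–Kirkpatrick's spin glass model. Ann. Inst. H. Poincaré Probab. Statist. 42 (2006) 215–222.
4. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I (2001) 317–366.
5. Dembo, A., Montanari, A., Sen, S.: Extremal cuts of sparse random graphs. Ann. Probab. 45 (2017) 1190–1217.
6. Dudeja, R., Lu, Y.M., Sen, S.: Universality of approximate message passing with semi-random matrices. arXiv:2204.04281.
7. El Alaoui, A., Montanari, A., Sellke, M.: Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. Random Structures Algorithms 63 (2023).
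8. Eldan, R., Naor, A.: Krivine diffusions attain the Goemans–Williamson approximation ratio. arXiv:1906.10615.
9. Erdős, L., Knowles, A., Yau, H.-T., Yin, J.: Spectral statistics of Erdős–Rényi graphs I: local semicircle law. Ann. Probab. 41 (2013) 2279–2375.
10. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42 (1995) 1115–1145.
11. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, 1997.
12. Jones, C., Pesenti, L.: Fourier analysis of iterative algorithms. arXiv:2404.07881.
13. Juliano, E.: Tightness of a MaxCut lower bound via vector chromatic number. arXiv:2605.29176.
14. Latała, R.: Some estimates of norms of random matrices. Proc. Amer. Math. Soc. 133 (2005) 1273–1282.
15. Lopatto, P.: Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756.
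16. Mingo, J.A., Speicher, R.: Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal. 262 (2012) 2272–2288.
17. Montanari, A.: Optimization of the Sherrington–Kirkpatrick Hamiltonian. arXiv:1812.10897.
18. Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. 36 (1961) 445–450.
19. Neto, J., Ben-Ameur, W.: On fractional cut covers. Discrete Appl. Math. 265 (2019) 168–181.
20. Potechin, A., Xu, J.: Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.
21. Risbo, L.: Σ-Δ modulators: stability analysis and optimization. PhD thesis, Technical University of Denmark, 1994.
22. Šámal, R.: Cubical coloring – fractional covering by cuts and semidefinite programming. Discrete Math. Theor. Comput. Sci. 17 (2) (2015) 251–266.
23. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer, 2007.
24. Wang, T., Zhong, X., Fan, Z.: Universality of approximate message passing algorithms and tensor networks. Ann. Appl. Probab. 34 (2024).
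25. The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577.
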